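# The exact number of canonical functions needed for dimension reduction in analytic location–scale–shape regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonical kernel dimension reduction (ccaKDR) is justified by a theorem about all canonical functions, but it is run with only a few leading ones. Here the worst-case number required at the population level is determined exactly for a scalar response following a location–scale–shape model. The error family is assumed to be analytic, with regular and rapidly decaying tails. The predictor-dependent parameters are assumed to have a joint density, with scale bounded below and shape in a compact set. The answer is the number $m$ of moments needed to identify the family locally. The gradients of any $m$ canonical functions span the central subspace, whatever its dimension. Conversely, every such family admits a model with Gaussian predictors whose leading $m-1$ canonical pairs do not determine that subspace. Thus the count is 2 for location–scale regression and $3J-1$ for errors that are mixtures of $J$ normals, and for one three-parameter family no finite number suffices. The lower bound comes from a construction that makes any prescribed number of leading canonical functions of the response exactly polynomial, with no algebraic condition on the error law.

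*Keywords:* Canonical functions, Central subspace, Kernel dimension reduction, Lancaster distributions, Moment identifiability, Sufficient dimension reduction

## 1. Introduction

A regression with many predictors is easier to fit and interpret once the predictors are replaced by a few linear combinations. Sufficient dimension reduction (SDR) asks for combinations of $X\in\mathbb R^p$ that leave the conditional law of the response $Y$ unchanged (Li, 1991). The smallest subspace with this property is the central subspace (CS), and we write $d$ for its dimension.

Many SDR methods choose some transformations $g$ of the response and collect the directions along which $\mathbb E[g(Y)|X]$ varies. The transformations may be the identity (Xia et al., 2002), powers (Yin and Cook, 2002), complex exponentials (Zhu and Zeng, 2006), indicators (Wang and Xia, 2008), or random members of a rich class (Yin and Li, 2011). Kernel methods use a whole reproducing kernel Hilbert space (RKHS) of them (Fukumizu et al., 2009; Fukumizu and Leng, 2014).

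The ccaKDR method of Tao and Feng (2017) lets the joint distribution choose the transformations, by taking them to be canonical functions. Their Theorem 1 recovers the CS from the gradients of *all* canonical functions with nonzero correlation. Their algorithm keeps only the leading $l$, with $l\le d+1$ in their synthetic experiments. They name as a remaining difficulty the problems whose dependence escapes the first few canonical functions.

In this work we find how far the number of functions in that theorem can be reduced. The setting is regression for location, scale and shape (Rigby and Stasinopoulos, 2005), under the analyticity and nondegeneracy assumptions of Appendix A. Let $m$ be the number of moments that locally identify the parameters of the family. We prove that any $m$ canonical functions recover the CS. We also prove, for every family separately, that the leading $m-1$ can fail, whichever way they are used. In the worst case, then, canonical functions are exactly as economical as the powers $Y,Y^2,\dots,Y^m$. All results concern identification at the population level.

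Section 2 states the results and relates them to earlier work. Section 3 evaluates $m$ for standard families and gives an explicit example. Section 4 concludes. The assumptions and proofs are in the appendices.

## 2. Counting the canonical functions

### 2.1. Background

We write $[n]=\{1,\dots,n\}$, $\boldsymbol e_i$ for the coordinate vectors, $D$ for the Jacobian, and $\varphi,\Phi$ for the standard normal density and distribution function.

*Canonical functions* are defined through the operator
$$Kg=\mathbb E\big[\,\mathbb E[g(Y)|X]\,\big|\,Y=\cdot\,\big]$$
on $L^2(P_Y)$. It is self-adjoint, with $0\le K\le I$. A *canonical triple* $(f,g,\rho)$ consists of an eigenfunction $g$ with mean zero, unit variance and eigenvalue $\rho^2>0$, together with $f=\rho^{-1}\mathbb E[g(Y)|X=\cdot]$. Different triples are always taken to be orthogonal. The *leading* triples are those that successively maximize $\mathrm{corr}(f(X),g(Y))$.

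If the two RKHSs are dense in $L^2$ modulo constants, every solution of kernel canonical correlation analysis (KCCA) with positive correlation is such a triple. The population target of ccaKDR with $l$ functions is
$$\mathcal G_l=\mathrm{Span}\{\nabla f_h(\boldsymbol x):\ h\in[l],\ \boldsymbol x\in\Omega\},$$
where $\Omega$ is the domain of $X$. We do not assume that $K$ is compact.

*Location–scale–shape regression* starts from error densities $\phi_\tau$, indexed by a connected open set $\mathcal T\subset\mathbb R^{k-2}$. The model is
$$Y=\mu(X)+s(X)\,\varepsilon,\qquad \varepsilon\,|\,X\sim\phi_{\tau(X)}. \tag{1}$$
The $k$ parameters $\theta=(\mu,s,\tau)$ range over $\Theta=\mathbb R\times(0,\infty)\times\mathcal T$, and the conditional density of $Y$ is $\mathsf p_\theta(y)=s^{-1}\phi_\tau((y-\mu)/s)$. The *link* $\boldsymbol x\mapsto\theta(\boldsymbol x)$ is nonparametric, so $d$ may be far larger than $k$. When $k=2$ there is no shape parameter, and (1) is heteroscedastic regression.

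*The moment order* of the family is defined from the moment maps $\boldsymbol M_l(\theta)=\big(\int y^j\mathsf p_\theta(y)\,dy\big)_{j\in[l]}$ by
$$m=\min\{l:\ D\boldsymbol M_l(\theta)\text{ has rank }k\text{ for some }\theta\},$$
with $m=\infty$ if there is no such $l$. Always $m\ge k$, and $m=2$ when $k=2$.

### 2.2. The exact count

Canonical functions depend on the design in a complicated way, so the upper bound should use as little about them as possible. Near a generic point, $m$ linearly independent analytic functions can be recombined to resemble $y,y^2,\dots,y^m$. For very small $s$, their expectations therefore separate the parameters as well as the moments do. The link never visits these small scales, but analytic continuation carries the conclusion to the scales that it does visit.

**Theorem 1.** *Suppose that assumptions (i)–(iv) in Appendix A hold and that $m<\infty$. Let $1,g_1,\dots,g_m$ be linearly independent, where each $g_h$ is either a canonical function of $Y$ or a bounded real-analytic function. Then the functions $\mathbb E[g_h(Y)|X=\cdot]$ are continuously differentiable, and their gradients span the CS. In particular, the gradients of $f_1,\dots,f_m$ span the CS for any $m$ canonical triples.*

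If $K$ is compact, the required triples exist. Otherwise $K$ would have finite rank and would annihilate an infinite-dimensional space of bounded analytic functions, which contradicts the theorem.

For location–scale models with analytic links, the density assumption (iv) can be removed.

**Corollary 1.** *Let $k=2$, assume (i) and (iii), and let $\mu$ and $s$ be real-analytic on $\Omega$. Then the gradients of any two canonical functions of $X$ span the CS. If $\nabla\mu$ and $\nabla s$ are everywhere linearly dependent, as when $s$ is constant, any single one suffices.*

Our main result is that $m$ cannot be lowered for any family.

**Theorem 2.** *Let the family satisfy (i) and (ii). Let $1\le l<m\le\infty$, $k\le d\le p$ and $X\sim\mathcal N(0,\boldsymbol I_p)$. For each $d$-dimensional subspace $\mathcal B$ containing $\boldsymbol e_1,\dots,\boldsymbol e_{k-1}$, there is a $C^\infty$ link satisfying (iii) and (iv) such that:*

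1. *the CS is $\mathcal B$;*
2. *the $l$ leading canonical triples exist and are unique up to sign;*
3. *$f_1,\dots,f_l$ depend only on $x_1,\dots,x_{k-1}$.*

*These triples, and the law of $Y$, are the same for all $\mathcal B$.*

The last sentence makes this a lower bound for every use of the leading triples, whether or not it involves gradients. For $p\times d$ matrices with orthonormal columns, the trace correlation error used by Tao and Feng satisfies $\mathrm{TCE}^2=\mathrm{Tr}\big(\boldsymbol B\boldsymbol B^\top(\boldsymbol I-\widehat{\boldsymbol B}\widehat{\boldsymbol B}^\top)\big)/d$.

**Corollary 2.** *In the setting of Theorem 2, let $\widehat{\boldsymbol B}$ be any function of the family, $d$, the two marginal laws and the $l$ leading canonical triples. Then in one of the models of Theorem 2,*
$$\mathrm{TCE}^2\ \ge\ \frac{(d-k+1)(p-d)}{d\,(p-k+1)}.$$

The bound approaches the largest possible value, 1, when $k\ll d\ll p$.

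### 2.3. Polynomial canonical functions

When $l<m$, the parameter can be moved without changing the first $l$ moments. Polynomials of degree at most $l$ cannot detect this movement. Theorem 2 therefore follows if the leading canonical functions of $Y$ can be made polynomials. They must be exactly polynomial, because a small perturbation can restore the missing directions. The next theorem achieves this and needs no analyticity.

**Theorem 3.** *Let $\tau$ be random, and let the densities $\phi_\tau$ have mean zero and unit variance. Suppose that $\sup_\tau\int|y|^j\phi_\tau<\infty$ for every $j$, and that $\phi_\tau\ge\phi_*$ on $[-a,a]$ for some constants $a,\phi_*>0$. Then for every $l$ there are $s_0>0$ and a smooth positive probability density on $\mathbb R\times(s_0,\infty)$ with the following property.*

*Let $(\mu,s)$ have this density and be independent of $\tau$, and let $Y|\theta\sim\mathsf p_\theta$. Then the $l$ leading canonical triples of $(\theta,Y)$ exist and are unique up to sign, and $g_h$ is a polynomial of degree $h$ for each $h\in[l]$.*

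The construction gives $\mu$ roughly a Student distribution and takes $s$ roughly proportional to $\delta\sqrt{1+\mu^2}$, with $\delta$ small. Then $K$ resembles a short step of the Student diffusion, whose first eigenfunctions are polynomials (Wong, 1964). To make this exact we must solve finitely many deconvolution equations with one positive density. We solve them one dyadic range of $s$ at a time. In each range we use only frequencies so low that convolution with the error is stably invertible.

### 2.4. Further discussion

#### 2.4.1. The choice of $l$

Assumption (iv) forces $d\ge k$. Theorems 1 and 2 therefore show that the choice $l=d+1$ identifies the CS for all admissible links if and only if $m\le k+1$. This covers location–scale families satisfying (i). It already fails for contaminated normal errors, where a four-dimensional CS can require six canonical functions (Section 3.1).

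Every element of a Gaussian RKHS is bounded and analytic. Theorem 1 thus also applies to response functions produced by regularized, low-rank or Ritz approximations, provided they are linearly independent modulo constants. For identification, only their conditional expectations have to be accurate.

#### 2.4.2. Scope

The response must be scalar. Take $Y_i=r_iX_i+(1-r_i^2)^{1/2}\varepsilon_i$ for $i=1,2$, with independent standard normal $X_i,\varepsilon_i$ and $0<r_2<r_1^l<1$. The $l$ leading canonical functions are then Hermite polynomials in $x_1$ alone. This is the known phenomenon of repeated eigendirections (Dsilva et al., 2018). Section 3.2 shows that (iv) cannot be dropped in general.

In Theorem 2 the response has polynomial tails, and we do not claim that $K$ is compact. Its polynomial canonical functions do not lie in a Gaussian RKHS, so Gaussian KCCA approaches them without attaining them. They are exact KCCA solutions if $(1+yy')^l$ and $\sum_{h\le l}f_h(\boldsymbol x)f_h(\boldsymbol x')$ are added to the two Gaussian kernels. Section 3.2 gives examples with compact $K$ for particular families.

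### 2.5. Comparison with related results

#### 2.5.1. Kernel and ensemble methods

The identification result of Tao and Feng (2017) uses the full canonical expansion, and gradient-based kernel dimension reduction uses the full response RKHS (Fukumizu and Leng, 2014). Yin and Li (2011, Theorem 2.2) show that finitely many random transformations suffice almost surely, but give no bound on the number. These results are not confined to model (1).

Within (1), it is immediate that the first $m$ powers suffice, in line with the moment subspaces of Yin and Cook (2002). Theorem 1 extends this to every linearly independent choice of bounded analytic or canonical functions. No exceptional choices are left, which matters because the model determines its canonical functions and they cannot be assumed generic. For $m=2$, the small-scale step of the proof parallels the argument of Pratt (1964) that responses to small risks determine a utility up to an affine map. We know of no earlier exact count of canonical functions for these models.

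#### 2.5.2. Lancaster distributions

Joint laws with polynomial canonical functions go back to Lancaster (1958). The standard constructions need special conditional laws, such as exponential families with quadratic variance (Diaconis et al., 2008; Letac, 2008) or Pearson-like families (Kovchegov and Yildiz, 2014). In return they often diagonalize the whole operator. Theorem 3 controls only finitely many leading functions, but it does so for an essentially arbitrary error density with finite moments.

The proof uses the covariance expansion of Papathanasiou (1988), in the form given by Ernst et al. (2019). The choice of targets in Appendix C.2 is suggested by the known fact, recalled in the latter paper, that the weights of this expansion are powers of a quadratic for Pearson laws.

## 3. Examples

### 3.1. Standard error families

Table 1 lists the exact worst-case number of canonical functions for several families. Its last column gives a function $V$ for assumption (i). There $\tau_0$ is the shape at which (i) is being checked, and $b_0$ is the largest component standard deviation at $\tau_0$.

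**Table 1.** Worst-case number $m$ of leading canonical functions.

| Error family | $k$ | $m$ | $V(y)$ |
|---|---|---|---|
| Normal | 2 | 2 | $0.45y^2$ |
| Logistic | 2 | 2 | $0.9\lvert y\rvert$ |
| Skew-normal, $2\varphi(y)\Phi(\tau y)$ | 3 | 3 | $0.45(1+\tau_0^2 1_{\{\tau_0y<0\}})y^2$ |
| $\sinh(\tau Z)$, with $Z\sim\varphi$ and $\tau>0$ | 3 | 4 | $0.45\,\mathrm{arsinh}^2(y)/\tau_0^2$ |
| Mixture of $J$ normals | $3J-1$ | $3J-1$ | $0.45y^2/b_0^2$ |
| Mixture of $J$ normals with a common mean | $2J$ | $4J-2$ | $0.45y^2/b_0^2$ |
| $\sinh Z$, with $Z\sim\varphi(z)(1+\tau\sin2\pi z)$ and $\lvert\tau\rvert<1$ | 3 | $\infty$ | $0.45\,\mathrm{arsinh}^2(y)$ |

To check (i), note that on the discs of that assumption, $z^2=y^2+O(c(1+y^2))$ and $\mathrm{arsinh}\,z=\mathrm{arsinh}\,y+O(c)$. For the skew-normal family also use $|\Phi(z)|\le e^{(\mathrm{Im}\,z)^2/2}\Phi(\mathrm{Re}\,z)$. In the mixtures, the first component of $\phi_\tau$ is fixed to be $\varphi$.

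The values of $m$ are obtained as follows. Assumption (ii) is automatic whenever $m<\infty$.

- The skew-normal family has nonconstant skewness. The family $\sinh(\tau Z)$ has zero skewness and nonconstant kurtosis.
- For mixtures of $J$ normals, the variety of moments up to order $l$ has dimension $\min(l,3J-1)$ (Améndola et al., 2018, Theorem 1).
- With a common mean, weights $w_i$ and variances $v_i$, the odd central moments vanish and the even ones are $(2j-1)!!\sum_iw_iv_i^j$. The $2J-1$ remaining parameters need at least $j=1,\dots,2J-1$. These suffice, because the confluent Vandermonde matrix is invertible at distinct $v_i$. The case $J=2$ is the contaminated normal.
- The last row adapts the lognormal example of Stieltjes (see Heyde, 1963). Since $\int e^{nz}\sin(2\pi z)\varphi(z)\,dz=0$ for every integer $n$, no moment depends on $\tau$. Assumption (ii) still holds, because the first two moments detect $\mu$ and $s$, while $\partial_\tau\mathsf p_\theta\ne0$.

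### 3.2. An explicit example with a compact operator

Fix $M\ge3$ and put $\zeta_M=(d/dy)^Me^{-y^2}$, so that $|\zeta_M|\le C\varphi$. For small $|\tau|$, the family $\phi_\tau=\varphi+\tau\zeta_M$ satisfies (i). The first nonzero moment of $\zeta_M$ has order $M$, so $k=3$ and $m=M$.

Let $X\sim\mathcal N(0,\boldsymbol I_p)$, and let $r:\mathbb R\to(1/3,2/3)$ be smooth with $r'>0$. Set
$$\mu=r(x_2)x_1,\qquad s=\sqrt{1-r(x_2)^2},\qquad \tau=\epsilon\tanh x_3 .$$
Then $\mathbb E[g(Y)|X]=T_0g+\tau T_1g$, where $T_0g$ and $T_1g$ are the integrals of $g(\mu+sy)$ against $\varphi$ and $\zeta_M$. Both depend only on $(X_1,X_2)$. Since $\mathbb E\tau=0$, we have $Y\sim\mathcal N(0,1)$ and
$$K=T_0^*T_0+(\mathbb E\tau^2)\,T_1^*T_1 .$$

The Hermite polynomials satisfy $T_0\mathrm{He}_j=r(x_2)^j\mathrm{He}_j(x_1)$. Hence they diagonalize $T_0^*T_0$, with eigenvalues $\mathbb E\,r(X_2)^{2j}$, and $T_0$ is Hilbert–Schmidt. So is $T_1$, whose kernel is dominated by a multiple of that of $T_0$. Moreover, $T_1$ annihilates all polynomials of degree below $M$. For small $\epsilon>0$, the leading $M-1$ canonical functions are therefore
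$$f_j\propto r(x_2)^j\mathrm{He}_j(x_1),\qquad j\in[M-1].$$
They all miss $\boldsymbol e_3$, although the CS is $\mathrm{Span}(\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3)$.

For $M\ge5$, the same model belongs to the family $\varphi+\tau_1\zeta_M+\tau_2\zeta_3+\tau_1\tau_2\zeta_4$, with $\tau_2\equiv0$. That family has $k=m=4$, yet the four leading functions fail. So Theorem 1 is false without (iv).

## 4. Conclusion

For analytic location–scale–shape models satisfying Appendix A, we have shown that the worst-case number of canonical functions needed by ccaKDR equals the moment order of the error family. It does not depend on the dimension of the central subspace. Two functions suffice for location–scale models, whereas a single shape parameter can make the number arbitrarily large.

Two questions remain open. Theorem 1 gives no lower bound on the strength with which each direction appears, and a finite-sample theory would need one. Also, for some families the worst-case number may be smaller if the link is required to be bounded.

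## Appendix A. Assumptions

The first two assumptions concern the error family, and the last two concern the design and the link.

**(i)** For each $\tau_0\in\mathcal T$ there are constants $c,C>0$, a complex ball $U$ centered at $\tau_0$ whose real points lie in $\mathcal T$, and a function $V:\mathbb R\to[0,\infty)$ with the following properties. The function $V$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and $V(y)/\log|y|\to\infty$ as $|y|\to\infty$. With $\mathbb D_y=\{z\in\mathbb C:|z-y|<c(1+|y|)\}$, the map $(z,\tau)\mapsto\phi_\tau(z)$ extends holomorphically to $(\bigcup_y\mathbb D_y)\times U$. For all $y\in\mathbb R$ and $(z,\tau)\in\mathbb D_y\times U$,
$$|\phi_\tau(z)|\le Ce^{-V(y)},\qquad\text{and}\qquad \phi_\tau(z)\ge C^{-1}e^{-3V(y)/2}\ \text{ if } z,\tau\text{ are real}.$$

**(ii)** For some $\theta$, the $k$ functions $\partial\mathsf p_\theta/\partial\theta_i$ are linearly independent.

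**(iii)** $X$ has a density that is positive on an open convex set $\Omega$ and zero elsewhere. The link is $C^1$ on $\Omega$, $\inf_\Omega s>0$, and $\tau(\Omega)$ lies in a compact subset of $\mathcal T$.

**(iv)** $\theta(X)$ has a Lebesgue density on $\mathbb R^k$. This holds if $D\theta(\boldsymbol x)$ has rank $k$ almost everywhere.

By (i), $\mathsf p_\theta(y)$ and $\boldsymbol M_l(\theta)$ are real-analytic in $\theta$. We repeatedly use the following fact. If the Jacobian of a real-analytic map on a connected open subset of $\mathbb R^k$ has rank $k$ at one point, it has rank $k$ almost everywhere.

## Appendix B. Proof of Theorem 1

Let $\mathcal S$ be the span of the rows of $D\theta(\boldsymbol x)$ over all $\boldsymbol x\in\Omega$.

**Lemma 1.** *Under (i)–(iv), the CS exists and equals $\mathcal S$. If $k=2$, assumptions (i) and (iii) suffice.*

*Proof.* Since $\Omega$ is convex, $\theta(\boldsymbol x)$ depends only on the projection of $\boldsymbol x$ onto $\mathcal S$. So $\mathcal S$ is sufficient.

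Let $\boldsymbol v$ be orthogonal to some sufficient subspace. For bounded $g$, the function $\boldsymbol x\mapsto\int g\,\mathsf p_{\theta(\boldsymbol x)}$ is continuous, and almost everywhere it is a function of the projection onto that subspace. It is therefore constant on segments parallel to $\boldsymbol v$, and so is $\mathsf p_{\theta(\boldsymbol x)}$. If $k=2$, the density determines $\theta$, and hence $D\theta\,\boldsymbol v=0$.

In general, (ii) gives points $y_1,\dots,y_k$ such that $\theta\mapsto(\mathsf p_\theta(y_i))_i$ has an invertible Jacobian somewhere, and hence almost everywhere. By (iv), $D\theta(\boldsymbol x)\boldsymbol v=0$ for almost all $\boldsymbol x$, and by continuity for all. Thus $\boldsymbol v\perp\mathcal S$. □

Fix $\boldsymbol x_0\in\Omega$. An affine change of $Y$ acts on $\Theta$ by a diffeomorphism, so we may assume that $\theta(\boldsymbol x_0)=\theta_0=(0,1,\tau_0)$. Take $V$ and $U$ from (i), and let $U_{\mathbb R}$ be the set of real points of $U$.

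**Lemma 2.** *Under (i) and (iii), every canonical function $g$ of $Y$ is real-analytic and satisfies $|g|\le Ce^{3V/4}$.*

*Proof.* Let $q_Y(y)=\mathbb E\,\mathsf p_{\theta(X)}(y)>0$. The identity $\rho g=\mathbb E[f(X)|Y=\cdot]$ reads
$$\rho\,g(y)\,q_Y(y)=\mathbb E[f(X)\,\mathsf p_{\theta(X)}(y)].$$
By (i) and (iii), the functions $\mathsf p_{\theta(\boldsymbol x)}$ are holomorphic and uniformly bounded on a common strip around $\mathbb R$. Both expectations are therefore holomorphic there, and $g$ is real-analytic.

The Cauchy–Schwarz inequality bounds the right side by $Cq_Y(y)^{1/2}$, so $|g|\le Cq_Y^{-1/2}$. For all $\boldsymbol x$ in a neighborhood of $\boldsymbol x_0$ and all $y$, we have $(y-\mu(\boldsymbol x))/s(\boldsymbol x)\in\mathbb D_y$ and $\tau(\boldsymbol x)\in U$. Hence $q_Y\ge C^{-1}e^{-3V/2}$. □

**Lemma 3.** *Assume (i). Let $g_1,\dots,g_l$ be real-analytic with $|g_h|\le Ce^{3V/4}$. Then $\boldsymbol u(\theta)=(\int g_h\mathsf p_\theta)_{h\in[l]}$ is real-analytic on a connected open set $\mathcal O$ containing $\theta_0$ and $\mathbb R\times(0,1)\times U_{\mathbb R}$. If $l=m$ and $1,g_1,\dots,g_m$ are linearly independent, then $D\boldsymbol u$ has rank $k$ almost everywhere on $\mathcal O$.*

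*Proof.* Let $\theta_1=(\mu_1,s_1,\tau_1)$ be either $\theta_0$ or a point of $\mathbb R\times(0,1)\times U_{\mathbb R}$. A change of variable gives
$$u_h(\theta)=\int g_h(\mu_1+s_1y)\,\frac{s_1}{s}\,\phi_\tau\Big(\frac{\mu_1-\mu+s_1y}{s}\Big)\,dy .$$
For large $|y|$, the point $\mu_1+s_1y$ lies between $0$ and $y$. So the first factor is at most $Ce^{3V(y)/4}$ for all $y$. For complex $\theta$ near $\theta_1$, the argument of $\phi_\tau$ lies in $\mathbb D_y$. The integrand is then holomorphic in $\theta$ and dominated by $Ce^{-V(y)/4}$, which proves analyticity.

For the rank, note that $g_1',\dots,g_m'$ are linearly independent analytic functions. Their Wronskian is therefore nonzero at some point $y_0$. Hence there are $\tilde g_j\in\mathrm{Span}(1,g_1,\dots,g_m)$ with
$$\tilde g_j(y_0+x)=x^j+O(|x|^{m+1}),\qquad j\in[m].$$
For $0<b\le1/2$ and all $y$, we claim that
$$|b^{-j}\tilde g_j(y_0+by)-y^j|\le C\,b\,|y|^{m+1}e^{3V(y)/4}. \tag{B.1}$$
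If $|by|\le1$, this follows from the expansion. If $|by|>1$, use $|by|^j\le|by|^{m+1}$ together with $|\tilde g_j(y_0+by)|\le Ce^{3V(y)/4}$. The latter bound is uniform in $b$, because $y_0+by$ lies either between $0$ and $y$ or in a fixed bounded interval.

On a complex neighborhood of $\theta_0$ we have $|\mathsf p_\theta|\le Ce^{-V}$. By (B.1), the holomorphic maps
$$\boldsymbol u^b(\theta)=\Big(\int b^{-j}\tilde g_j(y_0+by)\,\mathsf p_\theta(y)\,dy\Big)_{j\in[m]}$$
converge uniformly there to $\boldsymbol M_m$ as $b\to0$. Their derivatives converge as well.

Choose a real point of this neighborhood at which $D\boldsymbol M_m$ has rank $k$. For small $b$, $D\boldsymbol u^b$ has rank $k$ at that point. But $\boldsymbol u^b(\mu,s,\tau)$ is an affine function of $\boldsymbol u(y_0+b\mu,bs,\tau)$. So $D\boldsymbol u$ has rank $k$ at one point of $\mathcal O$, and hence almost everywhere. □

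*Proof of Theorem 1.* Lemma 3 applies at every $\boldsymbol x_0\in\Omega$, by Lemma 2 for canonical functions and trivially for bounded ones. Thus $\boldsymbol u$ is analytic on an open set containing $\theta(\Omega)$, and $D\boldsymbol u$ has rank $k$ almost everywhere on that set. By (iv), $D\boldsymbol u(\theta(\boldsymbol x))$ is injective for almost all $\boldsymbol x\in\Omega$.

The vector of conditional expectations is $\boldsymbol u\circ\theta$, with Jacobian $D\boldsymbol u(\theta(\boldsymbol x))\,D\theta(\boldsymbol x)$. The row space of this matrix is always contained in that of $D\theta(\boldsymbol x)$, and equals it almost everywhere. By continuity the gradients span $\mathcal S$, which is the CS by Lemma 1. □

*Proof of Corollary 1.* If $D\theta$ has rank 2 somewhere, analyticity gives rank 2 almost everywhere, and Theorem 1 applies with $m=2$.

Otherwise the rank is at most 1 everywhere. By Lemmas 2 and 3, a canonical function $f=\rho^{-1}u\circ\theta$ is analytic. It is nonconstant, so $\nabla f\ne0$ almost everywhere. At such points $\nabla f$ spans the row space of $D\theta$. Continuity and Lemma 1 finish the proof. □

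## Appendix C. Proof of Theorem 3

Let $\mathcal P_N$ be the space of polynomials of degree at most $N$. Write $\langle y\rangle=(1+y^2)^{1/2}$, $F_{[b]}(y)=b^{-1}F(y/b)$ and $\widehat F(\omega)=\int F(y)e^{-i\omega y}dy$. A function is *band-limited to $B$* if its Fourier transform is supported in $[-B,B]$.

We fix an integer $N\ge l$, to be specified in C.5 in terms of $l,a,\phi_*$ only, and put $\nu=2N+2$. We then take $\delta=2^{-n_0}$ sufficiently small and write $s=\delta\sigma$. Constants $C$ may depend on $N$ and the error law, but not on $\delta$, $\sigma$ or the dyadic index $n$.

### C.1. Two lemmas

Let $\varepsilon,\varepsilon'$ be independent with density $\phi_\tau$, given $\tau$. The first lemma is Papathanasiou's expansion (see Ernst et al., 2019, Theorem 2.5 and Lemma 3.1). We include a short proof of the case we need.

**Lemma 4.** *There are probability densities $\psi_0,\dots,\psi_N$ with all moments finite, and constants $c_j>0$ with $c_0=c_1=1$, such that for all $g\in C_c^\infty$ and $P\in\mathcal P_N$,*
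$$\mathbb E[g(\varepsilon)P(\varepsilon')]=\sum_{j=0}^N(-1)^jc_j\int g^{(j)}P^{(j)}\psi_j .$$

*Proof.* For $u<v$, put $\varpi(y)=(y-u)(v-y)$. We first show that
$$(g(v)-g(u))(P(v)-P(u))=(v-u)\sum_{j=1}^N\frac{(-1)^{j-1}}{j!(j-1)!}\int_u^vg^{(j)}P^{(j)}\varpi^{j-1}. \tag{C.1}$$
By scaling and linearity, we may take $[u,v]=[0,1]$ and let $Q=P'$ be the Legendre polynomial of degree $n$ on that interval.

The operator $Q\mapsto(\varpi^iQ^{(i)})^{(i)}$ is symmetric on polynomials and does not raise degrees. Comparing leading coefficients gives $(\varpi^iQ^{(i)})^{(i)}=(-1)^i\frac{(n+i)!}{(n-i)!}Q$ for $i\le n$. After integration by parts, the right side of (C.1) equals $\int_0^1g'Q$ times
$$\sum_{i=0}^n\frac{(-1)^i(n+i)!}{i!\,(i+1)!\,(n-i)!}={}_2F_1(-n,n+1;2;1).$$
By the Chu–Vandermonde identity, this factor is 1 for $n=0$ and 0 otherwise. The left side is $\int_0^1g'\int_0^1Q$, so (C.1) holds.

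By exchangeability,
$$\mathbb E[g(\varepsilon)P(\varepsilon')]=\mathbb E[g(\varepsilon)P(\varepsilon)]-\mathbb E\big[(g(\varepsilon')-g(\varepsilon))(P(\varepsilon')-P(\varepsilon));\ \varepsilon<\varepsilon'\big].$$
The lemma follows with $\psi_0$ the density of $\varepsilon$ and, for $j\ge1$,
$$c_j\psi_j(y)=\frac{\mathbb E\big[(\varepsilon'-\varepsilon)(y-\varepsilon)^{j-1}(\varepsilon'-y)^{j-1};\ \varepsilon<y<\varepsilon'\big]}{j!\,(j-1)!}.$$
In particular, $c_1=\frac12\mathbb E(\varepsilon-\varepsilon')^2=1$. □

**Lemma 5.** *Let $F$ have finite absolute moments of all orders, let $W$ be a positive multiple of $(R^2+y^2)^{-\lambda}$ with $\lambda>0$, and let $0<b\le R$.*

*(a) If $|H|\le W$, then $|F_{[b]}*H|\le CW$.*

*(b) If $\int F=1$, $\int y^iF=0$ for $0<i<M$, and $|H^{(M)}|\le W$, then $|F_{[b]}*H-H|\le Cb^MW$.*

*The constants depend only on $F$, $\lambda$ and $M$.*

*Proof.* For $|\xi|\le b|x|$, Peetre's inequality gives $W(y-\xi)\le2^\lambda\langle x\rangle^{2\lambda}W(y)$. Insert this into $\int F(x)H(y-bx)\,dx$, directly for (a) and after a Taylor expansion of order $M$ for (b). □

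Suppose that $(\mu,\sigma)$ has density $\pi$, and define
$$\mathcal L_j\pi=\int\sigma^{2j}\,(\psi_j)_{[\delta\sigma]}*\pi(\cdot,\sigma)\,d\sigma .$$
Then $\mathcal L_0\pi$ is the density of $Y$. Let $Y'$ be a conditionally independent copy of $Y$ given $\theta$, so that $KP=\mathbb E[P(Y')|Y=\cdot]$. Apply Lemma 4 to $g(\mu+s\,\cdot)$ and $P(\mu+s\,\cdot)$ and average over $\pi$. If $\pi$ has finite moments of order $2N$, this gives
$$\mathbb E[g(Y)P(Y')]=\sum_{j=0}^N(-1)^jc_j\delta^{2j}\int g^{(j)}P^{(j)}\,\mathcal L_j\pi . \tag{C.2}$$
So the action of $K$ on $\mathcal P_N$ is determined by the $N+1$ functions $\mathcal L_j\pi$.

### C.2. A reference density

On $\mathbb R\times(0,\infty)$, consider the probability density
$$\pi^0(\mu,\sigma)\propto\sigma^\nu(1+\mu^2+\sigma^2)^{-\nu-1}.$$
Under $\pi^0$, the variables $\mu$ and $t=\sigma/\langle\mu\rangle$ are independent. The first has density $q\propto\langle\mu\rangle^{-\nu-1}$, and the second has density proportional to $t^\nu(1+t^2)^{-\nu-1}$. Hence $\pi^0$ has finite moments of order $2N$. Also $1/t$ has the same law as $t$, and $\mathbb Et^2=(\nu+1)/(\nu-1)\le5/3$. Markov's inequality gives
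$$\mathbb P(1/3<t<3)\ge1/2 . \tag{C.3}$$

For $0\le j\le N$ and $P\in\mathcal P_N$, put
$$H_j=\int_0^\infty\sigma^{2j}\pi^0(\cdot,\sigma)\,d\sigma=(\mathbb Et^{2j})\langle y\rangle^{2j}q,\qquad AP=\frac1q\sum_{j=0}^Nc_j\delta^{2j}\big(H_jP^{(j)}\big)^{(j)} .$$
For $i\le j$, the ratio $H_j^{(i)}/q$ is a polynomial of degree at most $2j-i$. So $A$ maps polynomials to polynomials without raising degrees. It is triangular in the monomial basis, with diagonal entries
$$\alpha_0=1,\qquad\alpha_h=1-\delta^2(\mathbb Et^2)\,h(\nu-h)+O(\delta^4). \tag{C.4}$$
For small $\delta$, we have $1>\alpha_1>\dots>\alpha_N>0$.

### C.3. Band-limited targets

Choose $\beta_0,\dots,\beta_N\in C_c^\infty(1,2)$ with $\int t^{2j}\beta_i(t)\,dt=1_{\{i=j\}}$. The matrix
$$G_{ji}(\omega)=\int t^{2j}\,\widehat{\psi_j}(t\omega)\,\beta_i(t)\,dt$$
is smooth in $\omega$, with $G(0)=I$ and $G(-\omega)=\overline{G(\omega)}$. So there are $\omega_0>0$ and a matrix $\Gamma$ of real Schwartz functions with $\widehat\Gamma=G^{-1}$ on $[-\omega_0,\omega_0]$.

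Let $\chi$ be a real Schwartz function, band-limited to $\omega_0$, with $\widehat\chi=1$ near zero. It satisfies the hypothesis of Lemma 5(b) for every $M$. Put
$$\tilde q=\chi_{[\delta^2]}*q,\qquad\Delta_0=\tilde q-q .$$
Call a family of functions *negligible* if each of its Schwartz seminorms is $O(\delta^M)$ for every $M$. Since $|q^{(i+M)}|\le C_{i,M}\langle y\rangle^{-M}$, Lemma 5(b) shows that $\Delta_0$ is negligible. In particular, $q/2\le\tilde q\le2q$ for small $\delta$.

For small $\delta$, $\Delta_0$ belongs to the space of Schwartz functions whose Fourier transforms vanish on $[-1,1]$. On this space, multiplication by a polynomial is continuous, and differentiation has a continuous inverse. We can therefore define $\Delta_1,\dots,\Delta_N$ in this space recursively by
$$\sum_{j=0}^ic_j\delta^{2j}\big(\Delta_j\,(y^i)^{(j)}\big)^{(j)}=\Delta_0\,Ay^i,\qquad i\in[N],$$
where the last term on the left is $c_i\delta^{2i}\,i!\,\Delta_i^{(i)}$. Each step loses only a fixed power of $\delta$, so all the $\Delta_j$ are negligible.

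The functions $\tilde H_j=H_j+\Delta_j$ satisfy $\tilde H_0=\tilde q$ and
$$\sum_{j=0}^Nc_j\delta^{2j}\big(\tilde H_jP^{(j)}\big)^{(j)}=\tilde q\,AP,\qquad P\in\mathcal P_N. \tag{C.5}$$
Taking $P=y^i$ in (C.5) shows, by induction on $i$, that $\tilde H_i^{(i)}$ is band-limited to $\omega_0/\delta^2$. Hence so is $\tilde H_i$.

### C.4. An exact positive solution

**Lemma 6.** *There is a smooth function $\pi$ on $\mathbb R\times(\delta,\infty)$ such that $|\pi-\pi^0|\le C\delta\pi^0$ there, each $\pi(\cdot,\sigma)$ is band-limited to $\omega_0/\delta^2$, and $\mathcal L_j\pi=\tilde H_j$ for $0\le j\le N$.*

*Proof.* **Step 1: a first approximation.** For $\sigma>\delta$, let $\pi^1(\cdot,\sigma)=\chi_{[\delta\sigma]}*\pi^0(\cdot,\sigma)$. Since $|\partial_\mu\pi^0|\le C\pi^0/\langle\sigma\rangle$, Lemma 5 with $R=\langle\sigma\rangle$ and $M=1$ gives
$$|\pi^1-\pi^0|\le C\delta\pi^0,\qquad|(\psi_j)_{[\delta\sigma]}*\pi^1-\pi^0|\le C\delta\pi^0 . \tag{C.6}$$

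**Step 2: dyadic pieces of the target.** For $n\ge-n_0$, let $W_n(y)=2^n\pi^0(y,2^n)$. The functions $W_n$, $W_{n+1}$ and $2^n\pi^0(\cdot,\sigma)$ are comparable, uniformly in $n$ and $\sigma\in[2^n,2^{n+1}]$. Define
$$T_{j,n}=\int_{I_n}\sigma^{2j}\pi^0(\cdot,\sigma)\,d\sigma,\qquad I_n=\begin{cases}(0,\delta]\cup(2^n,\infty),&n\le0,\\(2^n,\infty),&n\ge1.\end{cases}$$
Thus $T_{j,-n_0}=H_j$. Put $\tilde T_{j,-n_0}=\tilde H_j$, and $\tilde T_{j,n}=\chi_{[\delta2^n]}*T_{j,n}$ for $n>-n_0$. Each $\tilde T_{j,n}$ is band-limited to $\omega_0/(\delta2^n)$. We claim that
$$|\tilde T_{j,n}-T_{j,n}|\le C\delta\,4^{nj}W_n . \tag{C.7}$$

For $n=-n_0$, the right side is comparable to $\delta^{2j+\nu+2}\langle y\rangle^{-2\nu-2}$, and the claim holds because $\Delta_j$ is negligible.

For $n>-n_0$, take $M=2j+\nu+2$ and $R=\langle2^n\rangle$. We have $|\partial_y^M\pi^0(y,\sigma)|\le C\langle\sigma\rangle^{-M}\pi^0(y,\sigma)$. On $I_n$ we also have $1+y^2+\sigma^2\ge(R^2+y^2)/2$. Therefore
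$$|T_{j,n}^{(M)}(y)|\le C(R^2+y^2)^{-\nu-1}\int_{I_n}\sigma^{M-2}\langle\sigma\rangle^{-M}d\sigma\le CR^{-1}(R^2+y^2)^{-\nu-1}.$$
By Lemma 5(b), the left side of (C.7) is at most $C(\delta2^n)^MR^{-1}(R^2+y^2)^{-\nu-1}$. This is at most $C\delta^M4^{nj}W_n$, since $2^n\le R$.

**Step 3: the residuals.** Define
$$r_{j,n}=\tilde T_{j,n}-\tilde T_{j,n+1}-\int_{2^n}^{2^{n+1}}\sigma^{2j}\,(\psi_j)_{[\delta\sigma]}*\pi^1(\cdot,\sigma)\,d\sigma .$$
This function is band-limited to $\omega_0/(\delta2^n)$. The difference $T_{j,n}-T_{j,n+1}$ equals $\int_{2^n}^{2^{n+1}}\sigma^{2j}\pi^0\,d\sigma$, except that for $n=0$ it has the extra term $\int_0^\delta\sigma^{2j}\pi^0\,d\sigma\le C\delta W_0$. So (C.6) and (C.7) give
$$|r_{j,n}|\le C\delta\,4^{nj}W_n .$$
Now $\sum_n4^{nj}W_n\le CH_j$, and $\tilde T_{j,n}\to0$ pointwise as $n\to\infty$. The residuals are therefore absolutely summable, and their sum telescopes:
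$$\sum_{n\ge-n_0}r_{j,n}=\tilde H_j-\mathcal L_j\pi^1 . \tag{C.8}$$

**Step 4: the correction.** Put
$$v_{i,n}=\sum_{j=0}^N4^{-nj}\,(\Gamma_{ij})_{[\delta2^n]}*r_{j,n},\qquad\pi_n(\mu,\sigma)=2^{-n}\sum_{i=0}^Nv_{i,n}(\mu)\,\beta_i(2^{-n}\sigma).$$
Lemma 5(a) gives $|v_{i,n}|\le C\delta W_n$. Hence $|\pi_n|\le C\delta\pi^0$, and $\pi_n$ vanishes unless $2^n<\sigma<2^{n+1}$. Since $G\widehat\Gamma=I$ on $[-\omega_0,\omega_0]$, the band limit of the residuals gives
$$\widehat{\mathcal L_j\pi_n}(\omega)=4^{nj}\sum_iG_{ji}(\delta2^n\omega)\,\widehat{v_{i,n}}(\omega)=\widehat{r_{j,n}}(\omega).$$
By (C.6) and (C.8), the function $\pi=\pi^1+\sum_n\pi_n$ has all the stated properties. □

For small $\delta$, we have $\pi^0/2\le\pi\le2\pi^0$ on $\mathbb R\times(\delta,\infty)$. Also $\iint\pi=\int\tilde q=1$. We take $\pi$ as the density of $(\mu,\sigma)$, so that $s_0=\delta^2$. Then $Y$ has density $\tilde q$, and $\mathcal P_N\subset L^2(\tilde q)$.

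Integrating by parts in (C.2) and using (C.5), we get $\mathbb E[g(Y)P(Y')]=\int g\,(AP)\,\tilde q$ for all $g\in C_c^\infty$. Hence
$$K=A\quad\text{on }\mathcal P_N .$$
So for each $h\le N$, the operator $K$ has a polynomial eigenfunction of degree $h$ with eigenvalue $\alpha_h$.

### C.5. The polynomials are the leading eigenfunctions

We use the classical Pöschl–Teller spectrum (Landau and Lifshitz, 1977, §23, Problem 5). For an integer $n\ge1$, the negative spectrum of $-d^2/dz^2-n(n+1)\cosh^{-2}z$ on $L^2(\mathbb R)$ consists of the simple eigenvalues $-(n-h)^2$, $0\le h<n$. The $h$-th eigenfunction is $\cosh^{-n}z$ times a polynomial of degree $h$ in $\sinh z$.

Take $n=N+1=\nu/2$, and let $w(z)=q(\sinh z)\cosh z\propto\cosh^{-\nu}z$. If $\Psi,\Psi'\in L^2(w)$, then $F=\Psi\sqrt w$ lies in $H^1(\mathbb R)$, and
$$\int\Psi'^2w=\int F'^2+\big(n^2-n(n+1)\cosh^{-2}z\big)F^2 .$$
The spectral theorem then gives
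$$\min_{P\in\mathcal P_N}\int\big(\Psi-P\circ\sinh\big)^2w\le\frac4{\nu^2}\int\Psi'^2w . \tag{C.9}$$

**Lemma 7.** *There is $c_*>0$, depending only on $a$ and $\phi_*$, such that for sufficiently small $\delta$ and all $g\perp\mathcal P_N$ in $L^2(\tilde q)$,*
$$\langle(I-K)g,g\rangle\ge c_*\nu^2\delta^2\|g\|^2 .$$

*Proof.* We compare the left side with a Sobolev energy by mollifying, in the spirit of Bourgain et al. (2001). Let $\eta=a\delta/6$, and assume that $\nu\eta\le1/2$ and $\delta<1/3$. Put $\gamma=g\circ\sinh$, and define the local oscillation
$$Q(z)=\min_{c\in\mathbb R}\frac1\eta\int_{z-\eta}^{z+\eta}(\gamma-c)^2=\frac1{4\eta^2}\iint_{[z-\eta,z+\eta]^2}(\gamma(x)-\gamma(x'))^2\,dx\,dx' .$$

Write $\mu=\sinh z$ and $\sigma=t\cosh z$. Given $\theta$, the density of $\mathrm{arsinh}\,Y$ at $z'$ is
$$\frac{\cosh z'}{\delta t\cosh z}\,\phi_\tau\Big(\frac{\sinh z'-\sinh z}{\delta t\cosh z}\Big).$$
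If $1/3<t<3$ and $|z'-z|\le\eta$, the argument of $\phi_\tau$ lies in $[-a,a]$, and the density is at least $\phi_*/(6\delta)$. For such $t$ it follows that $\mathrm{Var}(g(Y)|\theta)\ge a\phi_*Q(z)/36$. Using $\pi\ge\pi^0/2$ and (C.3), we obtain
$$\langle(I-K)g,g\rangle=\mathbb E\,\mathrm{Var}(g(Y)|\theta)\ge\frac{a\phi_*}{144}\int Qw . \tag{C.10}$$

Let $\Lambda(x)=(1-|x|)_+$ and $\Psi=\Lambda_{[\eta]}*\gamma$. Since $\int\Lambda'=0$, the Cauchy–Schwarz inequality gives $\Psi'^2\le2Q/\eta^2$. Jensen's inequality gives the first bound in
$$\int(\gamma-\Psi)^2w\le\frac1\eta\iint_{|x-x'|\le\eta}(\gamma(x)-\gamma(x'))^2\,w(x)\,dx\,dx'\le8\int Qw .$$
For the second bound, note that each such pair $x,x'$ lies in $[z-\eta,z+\eta]$ for an interval of values of $z$ of length at least $\eta$. On that interval, $w(z)\ge e^{-\nu\eta}w(x)\ge w(x)/2$.

Now use $g\perp\mathcal P_N$, the bound $\tilde q\le2q$, and (C.9):
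$$\|g\|^2\le2\min_{P\in\mathcal P_N}\int(\gamma-P\circ\sinh)^2w\le4\Big(8+\frac8{\nu^2\eta^2}\Big)\int Qw\le\frac{64}{\nu^2\eta^2}\int Qw .$$
With (C.10), this proves the lemma for $c_*=a^3\phi_*/(36\cdot64\cdot144)$. □

*Proof of Theorem 3.* The constant $c_*$ does not depend on $N$. We may therefore choose $N\ge l$ at the outset so that $c_*\nu>2l$. By (C.4), for small $\delta$,
$$1-\alpha_l<2l\nu\delta^2<c_*\nu^2\delta^2 .$$
The self-adjoint operator $K$ preserves $\mathcal P_N$, and hence also its orthogonal complement. By Lemma 7, the spectrum on that complement is at most $1-c_*\nu^2\delta^2<\alpha_l$. The spectrum of $K$ in $[\alpha_l,1]$ therefore consists of the simple eigenvalues $1,\alpha_1,\dots,\alpha_l$. Their eigenfunctions are polynomials of degrees $0,1,\dots,l$. □

## Appendix D. Proof of Theorem 2

*Proof of Theorem 2.* **Step 1: standardization.** Replace each $\phi_\tau$ by its version with mean zero and unit variance. This changes $(\mu,s)$ by a smooth invertible map depending on $\tau$. For shapes in a compact set, the change does not affect (iii) or (iv). By (i), the standardized densities satisfy the hypotheses of Theorem 3 on every compact set of shapes.

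**Step 2: the shape.** This step is omitted when $k=2$. Let $\boldsymbol\xi(\tau)$ be the vector of moments of $\phi_\tau$ of orders $3,\dots,l$, which is empty if $l\le2$. Then $\boldsymbol M_l$ is a function of $(\mu,s,\boldsymbol\xi)$. For $l\ge2$, the vector $(\mu,s,\boldsymbol\xi)$ is in turn a smooth function of $\boldsymbol M_l$. Since $l<m$, the rank of $D\boldsymbol\xi$ is everywhere below $k-2$.

Apply the constant rank theorem near a point where this rank is largest. It gives a smooth diffeomorphism $(x_3,\dots,x_k)\mapsto\tau$ from $\mathbb R^{k-2}$ onto a relatively compact open subset of $\mathcal T$, under which $\boldsymbol\xi$ does not depend on $x_k$.

**Step 3: location and scale.** Apply Theorem 3 with $\tau=\tau(X_3,\dots,X_k)$, and let $\pi$ be the density constructed in its proof. By Lemma 6 and Bernstein's inequality,
$$|\partial_\mu^i\pi(\mu,\sigma)|\le2(\omega_0/\delta^2)^i\,\pi^0(0,\sigma),$$
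and the right side is integrable in $\sigma$. So the distribution function of $\mu$ and the conditional distribution function of $s$ given $\mu$ are smooth, with positive densities.

The inverse transform of Rosenblatt (1952) now gives a smooth diffeomorphism $(x_1,x_2)\mapsto(\mu(x_1),s(x_1,x_2))$ that carries $\mathcal N(0,\boldsymbol I_2)$ to the required law. Together with Step 2, this defines a diffeomorphism $\vartheta$ from $\mathbb R^k$ onto an open subset of $\Theta$. The map $\boldsymbol M_l\circ\vartheta$ does not depend on its last argument. This also holds for $k=2$, where $l=1$ and $\boldsymbol M_1=\mu(x_1)$.

**Step 4: the hidden directions.** The variable $\sum_{i=k}^d\sinh X_i$ has a smooth positive density. Let $F$ be its distribution function, and define
$$x^*=\Phi^{-1}\Big(F\Big(\sum_{i=k}^d\sinh x_i\Big)\Big),\qquad\theta(\boldsymbol x)=\vartheta(x_1,\dots,x_{k-1},x^*).$$
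The vector $(X_1,\dots,X_{k-1},X^*)$ is standard normal. So $\theta(X)$ has the law given by Theorem 3, and (iii) and (iv) hold.

The gradient of $x^*$ is a positive multiple of $\sum_{i=k}^d\cosh(x_i)\,\boldsymbol e_i$, and these vectors span $\mathrm{Span}(\boldsymbol e_k,\dots,\boldsymbol e_d)$. By Lemma 1, the CS is $\mathrm{Span}(\boldsymbol e_1,\dots,\boldsymbol e_d)$.

The operator $K$ is the same for $(X,Y)$ as for $(\theta(X),Y)$. By Theorem 3, the leading functions $g_1,\dots,g_l$ exist, are unique up to sign, and belong to $\mathcal P_l$. Each $f_h$ is then an affine function of $\boldsymbol M_l(\theta(\boldsymbol x))$, so it depends only on $x_1,\dots,x_{k-1}$.

Finally, compose the link with an orthogonal map that fixes $\boldsymbol e_1,\dots,\boldsymbol e_{k-1}$. This moves the CS to any prescribed $\mathcal B$. It changes neither the law of $Y$ nor the $l$ leading triples. □

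*Proof of Corollary 2.* The rule returns the same $\widehat{\boldsymbol B}$ for every $\mathcal B$. Choose $\mathcal B$ uniformly at random among the subspaces in Theorem 2, and let $\boldsymbol\Pi$ be the projection onto $\mathrm{Span}(\boldsymbol e_1,\dots,\boldsymbol e_{k-1})$. Then
$$\mathbb E[\boldsymbol B\boldsymbol B^\top]=\boldsymbol\Pi+\frac{d-k+1}{p-k+1}(\boldsymbol I-\boldsymbol\Pi)\succeq\frac{d-k+1}{p-k+1}\,\boldsymbol I .$$
Since $\boldsymbol I-\widehat{\boldsymbol B}\widehat{\boldsymbol B}^\top$ is a projection of rank $p-d$, the average of $\mathrm{TCE}^2$ is at least the stated bound. So the bound holds for some $\mathcal B$. □
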